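\documentclass[conference,9pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{The highest saturation level of the consensus rate in periodic graph networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an undirected network with intermittent links, the rate of consensus may level off as the control gain is raised. This article determines how high that level can be. We consider $n$ single integrators under Laplacian feedback with a persistently exciting spanning tree. The edge weights are periodic and do not depend on the gain. A period consists of finitely many phases of length at least $\tau$, each with a fixed set of active edges. We prove that the rate either grows linearly with the gain or tends to a limit of at most $\tau^{-1}\ln g(n)$, where $g$ is Landau's function. A construction on trees matches this bound asymptotically, so the supremum of the finite limits is $(1+o(1))\tau^{-1}\sqrt{n\ln n}$ as $n\to\infty$. Among networks that are disconnected in every phase, saturation is unavoidable exactly when $n$ is prime or the underlying graph is a path. On a path the rate is nondecreasing in the gain. On every other connected graph, suitable weights make the rate at a finite gain exceed its limit by an arbitrarily large factor.
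\end{abstract}

\section{Introduction}\label{intro}

Agents that exchange relative measurements can agree on a common value even if their network is disconnected at every instant, provided that the links used over bounded time windows join all of them~\cite{jlm,moreau}. The speed of agreement then depends both on the strength of the feedback and on the order in which the links appear. For a fixed connected network, doubling the gain doubles the rate. For an intermittent network, the gain only accelerates agreement inside the current components, and further progress has to wait for the next change of topology.

Consider the closed loop
\begin{equation}\label{sys}
\dot x=-kL(t)x,\qquad L(t)=D(\G)W(t)D(\G)^\top,
\end{equation}
where $k>0$ is the gain, $D(\G)$ is the incidence matrix of a connected graph on $n$ nodes, and $W(t)$ is a diagonal matrix of nonnegative edge weights. In~\cite{rcs}, Roy Chowdhury and Sukumar analyze~\eqref{sys} in the edge coordinates of~\cite{zm}. Assuming persistent excitation (PE) of a spanning tree, with window $T$ and constants $\mu_1\le\mu_2$, they obtain the rate estimate
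\begin{equation}\label{old}
-\frac1{2T}\ln\left[1-\frac{2k\lambda_{\min}(\Lambda)\mu_1}{(1+k\sqrt{n-1}\,\|\Lambda\|\mu_2)^2}\right],
\end{equation}
where $\Lambda$ contains the eigenvalues of the edge Laplacian of the tree. They report that the simulated rate first increases with $k$ and then saturates. Formula~\eqref{old} cannot locate the saturation level. It is $O(1/(T\sqrt n))$ for every gain, and it tends to zero as $k\to\infty$. This leaves open how much the gain can achieve before saturation sets in.

Other work on rates has mostly concerned guarantees against unfavorable signals. In~\cite{noot} the authors prove a convergence time quadratic in $n$ for a class of discrete-time averaging algorithms. The worst decay rate of general persistently excited gradient flows is estimated in~\cite{cmp}. Exponential consensus under various persistence conditions is established in~\cite{bs,abr}. These results do not limit the rate attainable with a favorable signal.

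The closest work concerns exact averaging in finitely many steps, because at high gain each phase of~\eqref{sys} averages the states over its components. In~\cite{shi} it is shown that pairwise averaging on the complete graph can terminate if and only if $n$ is a power of two. The authors of~\cite{liu} allow larger cliques. They obtain termination on the complete graph for every composite $n$ and characterize the case of cliques of equal size. Related sequences of graphs are studied in~\cite{nguyen}. The impossibility proofs in~\cite{shi,liu} follow the prime factors of denominators, an idea that we borrow. If general stochastic matrices with positive diagonals are allowed, every connected undirected graph admits finite-time averaging~\cite{hsj}. Repeated averaging of a unit mass placed at one node was introduced in~\cite{hagg}, and is studied for connected subsets of arbitrary graphs in~\cite{tea}. Our constructions use this process as well.

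The finite-time results concern whether a product of averaging matrices can remove the disagreement completely. The saturation level depends on how close such a product can come to doing so \emph{without} succeeding. To our knowledge this quantity has not been determined before. We show that, for periodic weights with $m$ phases, a nonzero limiting contraction factor per period is at least $\exp(-(1+o(1))m\sqrt{n\ln n})$. Our main construction is a tree on which, for every $m\ge6$, this bound is attained with $m-5$ in place of $m$. It runs one small averaging process for each prime up to about $\sqrt{n\ln n}$ and combines their outputs by the Chinese remainder theorem. We also identify the graphs on which saturation is unavoidable, and those on which the saturation level bounds the rate at all finite gains.

Section~\ref{pre} fixes the model and describes the high-gain limit. The results are stated and proved in Section~\ref{main}. Section~\ref{ex} gives three examples that can be checked by hand, and Section~\ref{conc} concludes.

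\section{Preliminaries}\label{pre}

\subsection{Graphs and averaging matrices}

Throughout, $\G=(V,E)$ is a connected simple undirected graph with $n\ge3$ nodes. A set $S\subseteq V$ is \emph{connected} if it induces a connected subgraph. We write $\one_S$ for its indicator vector, $e_a=\one_{\{a\}}$, $\one=\one_V$ and $J=\one\one^\top/n$. Norms are Euclidean, and $r(\cdot)$ denotes the spectral radius.

The \emph{averaging matrix} of a partition of $V$ replaces each coordinate by the mean over its block. It is a doubly stochastic orthogonal projection. We write $P_S$ for the matrix that averages over $S$ and fixes all other coordinates. Averaging over all nodes but one leaves a single degree of disagreement, which gives the following identities.

\begin{lem}\label{rankone}
For a doubly stochastic matrix $N$ and a node $a$, put
\[
\theta_a(N)=\frac n{n-1}\Big(N_{aa}-\frac1n\Big).
\]
If $N,N_1,\dots,N_q$ are doubly stochastic, then
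\begin{gather}
N_{ba}=1/n\ \Longrightarrow\ P_{V\setminus b}NP_{V\setminus a}=J,\label{kill}\\
r\big(N_qP_{V\setminus a}\cdots N_1P_{V\setminus a}-J\big)=\prod_{i=1}^q|\theta_a(N_i)|.\label{prod}
\end{gather}
\end{lem}

\begin{proof}
With $u_a=e_a-\one/n$ we have $P_{V\setminus a}=J+\frac n{n-1}u_au_a^\top$. Moreover $Nu_a\perp\one$ and $u_b^\top Nu_a=N_{ba}-1/n$. This proves~\eqref{kill}. The matrix in~\eqref{prod} is the ordered product of the matrices $\frac n{n-1}N_iu_au_a^\top$. It has rank at most one and trace $\prod_i\theta_a(N_i)$.
\end{proof}

\emph{Landau's function} $g(n)$ is the largest least common multiple of positive integers with sum $n$. Landau's theorem~\cite{landau} states that
\begin{equation}\label{landau}
\ln g(n)\sim\sqrt{n\ln n}\qquad(n\to\infty).
\end{equation}
We also use two standard consequences of the prime number theorem, in which $p$ runs over the primes:
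\begin{equation}\label{pnt}
\sum_{p\le y}\ln p\sim y,\qquad \sum_{p\le y}p\sim\frac{y^2}{2\ln y}.
\end{equation}

\subsection{Schedules and convergence rates}

All edge weights are nonnegative, bounded and measurable, and they do not depend on $k$.

\begin{defn}\label{sched}
A \emph{phase} is a time interval of positive length on which each weight is either zero almost everywhere or positive almost everywhere. The edges of the second kind form the \emph{active graph} of the phase, with node set $V$. An \emph{$m$-phase schedule} is a $T$-periodic $W(t)$, together with a division of $[0,T]$ into $m$ phases whose active graphs have a connected union. The schedule is \emph{intermittent} if each active graph is disconnected. It is a \emph{unit schedule} if all phases have length one and all active weights equal one.
\end{defn}

The condition on the union says exactly that the weights of some spanning tree are PE. The definition allows smooth weights that pass through zero, including the gated sinusoids used in~\cite{rcs}.

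\begin{defn}\label{rate}
Let $\Phi_k$ be the transition matrix of~\eqref{sys} over $[0,T]$. The \emph{rate} of the schedule is
\[
\rho(k)=-\frac1T\ln r(\Phi_k-J).
\]
The schedule \emph{saturates} if $\rho(k)$ has a finite limit $\rho_\infty$ as $k\to\infty$. This limit is its \emph{saturation level}.
\end{defn}

The matrix $\Phi_k$ fixes $\one$ and acts invertibly on $\one^\perp$. Hence $\rho$ is finite and continuous on $[0,\infty)$. It is the exact exponential decay rate of the disagreement for the worst initial state. It is also the decay rate of the spanning tree edge states of~\cite{rcs}, since these are coordinates on $\one^\perp$.

\begin{lem}\label{limit}
Let $P_j$ average over the components of the $j$th active graph of a schedule, and put $M=P_m\cdots P_1$. There is $\eta>0$ such that
\begin{equation}\label{approx}
\|\Phi_k-M\|\le me^{-\eta k}\qquad(k>0).
\end{equation}
If $r(M-J)=0$, then $\rho(k)=\Theta(k)$ as $k\to\infty$. Otherwise the schedule saturates, and
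\begin{equation}\label{level}
\rho_\infty=-\frac1T\ln r(M-J)>0.
\end{equation}
\end{lem}

\begin{proof}
A phase without active edges has transition matrix $I=P_j$. In any other phase, $\ker L(t)$ is the range of $P_j$ for almost all $t$. Let $\lambda(t)$ be the smallest positive eigenvalue of $L(t)$. During the phase $P_jx$ is constant, while $\xi=x-P_jx$ satisfies
\[
\frac{d}{dt}\|\xi\|^2\le-2k\lambda(t)\|\xi\|^2 .
\]
The transition matrix of the phase is therefore within $\exp(-k\int\lambda)$ of $P_j$, and $\int\lambda>0$. All factors have norm at most one, so replacing them one at a time gives~\eqref{approx}.

If $r(M-J)=0$, then $(M-J)^n=0$, and~\eqref{approx} gives $\|(\Phi_k-J)^n\|\le nme^{-\eta k}$. Thus
\[
\frac{\eta k-\ln(nm)}{nT}\le\rho(k)\le k\sup_t\|L(t)\|,
\]
where the upper bound follows from $\frac d{dt}\|x\|^2\ge-2k\|L\|\|x\|^2$.

If $r(M-J)>0$, continuity of the spectral radius gives the limit in~\eqref{level}. Finally, $\|Mx\|=\|x\|$ forces $P_jx=x$ for all $j$. The union of the active graphs is connected, so such an $x$ is a multiple of $\one$. Hence $\|M-J\|<1$ and $\rho_\infty>0$.
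\end{proof}

\begin{note}\label{smooth}
The matrix $M$ depends only on the sequence of active graphs. In particular, the unit weights used below can be replaced by $C^\infty$ bumps without changing $M$. If one active graph is connected, then $M=J$. Only intermittent schedules can therefore saturate.
\end{note}

\section{Main Result}\label{main}

\begin{thm}\label{ceiling}
\begin{enumerate}
\item[(a)] Every $m$-phase schedule on $n$ nodes either has $\rho(k)=\Theta(k)$ as $k\to\infty$, or saturates with
\[
\rho_\infty\le\frac mT\ln g(n).
\]
If $n$ is prime and the schedule is intermittent, the second alternative holds.
\item[(b)] There are numbers $\varepsilon_n\to0$ and, for every sufficiently large $n$, a tree $\mathcal T_n$ on $n$ nodes with the following property. For every $m\ge6$, some intermittent $m$-phase unit schedule on $\mathcal T_n$ saturates with
\[
\rho_\infty\ge(1-\varepsilon_n)\,\frac{m-5}{T}\sqrt{n\ln n}.
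\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $d_j\le g(n)$ be the least common multiple of the component sizes in phase $j$, and let $d=d_1\cdots d_m$. Then $dM$ is an integer matrix. It has eigenvalue $d$ on $\one$ and preserves $\one^\perp$. Its characteristic polynomial is thus $(z-d)\chi(z)$, where $\chi$ is the characteristic polynomial of its restriction to $\one^\perp$. Division by the monic polynomial $z-d$ shows that $\chi$ is monic with integer coefficients.

Suppose that $r(M-J)>0$. Then $\chi$ has nonzero roots, and their product is a nonzero integer. One of them has modulus at least one, so
\begin{equation}\label{gap}
r(M-J)\ge\frac1{d_1\cdots d_m}\ge g(n)^{-m}.
\end{equation}
The stated alternative now follows from Lemma~\ref{limit}.

If $r(M-J)=0$, then $M^n=J$. Hence $d^nJ$ is an integer matrix and $n$ divides $d^n$. This is impossible when $n$ is prime and all components have fewer than $n$ nodes.
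\end{proof}

\begin{proof}[Proof of (b)]
By~\eqref{prod}, it suffices to place a unit mass at a leaf $a$ and, after a few phases, to leave at $a$ an amount extremely close to $1/n$ but different from it. All asymptotic statements below are for $n\to\infty$, and are uniform in $m$ and in the choices made along the way.

\emph{Step 1: the tree.} Put
\[
\ell=\lceil n^{9/10}\rceil,\qquad \beta=\lceil n^{3/10}\rceil,\qquad H=\lfloor n^{1/20}\rfloor .
\]
Let $p_1<\dots<p_s$ be the first $s$ primes, with $s$ maximal subject to $\sum_ip_i\le n-3\ell$, and let $Q=p_1\cdots p_s$. By~\eqref{pnt},
\begin{equation}\label{Q}
\ln Q\sim p_s\sim\sqrt{n\ln n}.
\end{equation}
In particular $p_s\le\beta^2$ for large $n$. Also $s\le\sqrt n$, because $p_i\ge2i-1$.

A \emph{port} is a node to which two \emph{bundles} of $\beta-1$ leaves each are attached. The tree $\mathcal T_n$ is built as follows.
\begin{itemize}
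\item A root $o$ is joined to a leaf $a$, to a port $\pi_0$, and to \emph{hubs} $v_1,\dots,v_s$.
\item The hub $v_i$ is joined to $p_i-2$ leaves. Together with $v_i$, these form the \emph{core} $C_i$, of size $p_i-1$.
\item The hub $v_i$ is also joined to $H$ ports $\pi_{i1},\dots,\pi_{iH}$.
\item All remaining nodes are leaves joined to $o$. They form the \emph{pool}.
\end{itemize}
The ports and bundles contain
\[
(sH+1)(2\beta-1)=O(n^{17/20})=o(\ell)
\]
nodes, and the cores contain at most $n-3\ell$. For large $n$ the tree therefore exists, and its pool has at least $2\ell$ leaves.

\emph{Step 2: a block of phases.} Fix $1\le h\le H$. We use two connected sets $A$ and $B$, each of size $\ell$.

The set $A$ contains $o$, $a$, all hubs, all ports, and a selection of bundle leaves to be specified. It is completed to size $\ell$ with pool leaves. It contains no leaf of a core.

The set $B$ contains $o$, $a$, $\pi_0$, all hubs, and $\ell-s-3$ pool leaves, exactly $\nu$ of which belong to $A$. The pool has $\ell-o(\ell)$ leaves in $A$ and at least $\ell$ leaves outside $A$. Hence every integer
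\begin{equation}\label{range}
0\le\nu\le\ell/2
\end{equation}
is available for large $n$, whichever bundle leaves are selected.

The block consists of $h+5$ phases. In each phase we activate the edges inside the listed sets, which are connected and pairwise disjoint:
\begin{enumerate}
\item[(i)] the set $V\setminus a$;
\item[(ii)] the set $A$;
\item[(iii)] every port together with its first bundle;
\item[(iv)] every port together with its second bundle;
\item[(v)] for $j=1,\dots,h$ in turn, the sets $C_i\cup\{\pi_{ij}\}$, $1\le i\le s$;
\item[(vi)] the set $B$.
\end{enumerate}
Every active graph is disconnected, and the first two together cover the tree. Let $K$ be the product of the averaging matrices of (iii)--(v), with later phases on the left. The product for the whole block is $NP_{V\setminus a}$, where $N=P_BKP_A$. Since $a\in A\cap B$,
\begin{equation}\label{Naa}
N_{aa}=\Sigma/\ell^2,\qquad \Sigma=\one_B^\top K\one_A .
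\end{equation}

\emph{Step 3: evaluation of $\Sigma$.} Apply (iii)--(v) to $\one_A$. All coordinates stay in $[0,1]$. Suppose that $A$ contains $\alpha_1$ leaves of the first bundle of a port and $\alpha_2$ leaves of the second. After (iii) the port holds $(1+\alpha_1)/\beta$. After (iv) it holds $\delta/\beta^2$, where
\[
\delta=1+\alpha_1+\beta\alpha_2 .
\]
Each port can thus be given any \emph{digit} $\delta\in\{1,\dots,\beta^2\}$, independently of the others. Denote the digits of $\pi_0$ and $\pi_{ij}$ by $\delta_0$ and $\delta_{ij}$.

Let $y_{ij}$ be the mean over $C_i$ after $j$ phases of (v). Then $y_{i0}=1/(p_i-1)$ and
\[
y_{ij}=\frac{(p_i-1)y_{i,j-1}+\delta_{ij}/\beta^2}{p_i}.
\]
The hub $v_i$ therefore ends with the value $y_{ih}=Z_i/(\beta^2p_i^h)$, where
\begin{equation}\label{Z}
Z_i=\beta^2(p_i-1)^{h-1}+\sum_{j=1}^h(p_i-1)^{h-j}p_i^{\,j-1}\delta_{ij}.
\end{equation}
The nodes $o$ and $a$ and the pool are unaffected by $K$. Consequently
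\begin{equation}\label{Sigma}
\Sigma=2+\nu+\frac{\delta_0}{\beta^2}+\sum_{i=1}^s\frac{Z_i}{\beta^2p_i^h}.
\end{equation}

\begin{lem}\label{digits}
As $(\delta_{i1},\dots,\delta_{ih})$ ranges over $\{1,\dots,p_i\}^h$, the integer $Z_i$ takes every residue modulo $p_i^h$.
\end{lem}

\begin{proof}
Take two digit strings that first differ at position $j$. By~\eqref{Z}, the difference of their values is divisible by $p_i^{j-1}$ but not by $p_i^j$. The $p_i^h$ strings thus give distinct residues.
\end{proof}

All these digit strings are available, since $p_i\le\beta^2$.

\emph{Step 4: choice of the digits.} Let $Y$ be the smallest integer strictly greater than $\beta^2Q^h\ell^2/n$. We arrange that $\beta^2Q^h\Sigma=Y$. By~\eqref{Sigma}, this equation reads
\begin{equation}\label{crt}
\big((2+\nu)\beta^2+\delta_0\big)Q^h+\sum_{i=1}^sZ_i(Q/p_i)^h=Y .
\end{equation}
The number $Q/p_i$ is coprime to $p_i$. By Lemma~\ref{digits} we can choose the digits so that
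\[
Z_i(Q/p_i)^h\equiv Y\pmod{p_i^h},\qquad 1\le i\le s.
\]
The unused ports $\pi_{ij}$ with $j>h$ receive the digit $1$. It follows that
\[
Y-\sum_iZ_i(Q/p_i)^h=Q^hY'
\]
for an integer $Y'$. Choose $\delta_0\in\{1,\dots,\beta^2\}$ congruent to $Y'$ modulo $\beta^2$, and put $\nu=(Y'-\delta_0)/\beta^2-2$. Then $\nu$ is an integer and~\eqref{crt} holds.

It remains to check~\eqref{range}. Dividing~\eqref{crt} by $\beta^2Q^h$ gives
\[
\nu=\frac{Y}{\beta^2Q^h}-2-\frac{\delta_0}{\beta^2}-\sum_{i=1}^sy_{ih},
\]
so $|\nu-\ell^2/n|\le s+3$. Since $\ell^2/n\sim n^{4/5}$ and $s\le\sqrt n$, condition~\eqref{range} holds for large $n$.

By the definition of $Y$, we have $0<\Sigma-\ell^2/n\le\beta^{-2}Q^{-h}$. With~\eqref{Naa}, this yields
\begin{equation}\label{theta}
0<\theta_a(N)\le Q^{-h}.
\end{equation}

\emph{Step 5: concatenation.} Write $m=q(H+5)+t$ with $0\le t<H+5$, and use $q$ blocks with $h=H$. If $t\ge6$, append a block with $h=t-5$. Otherwise $q\ge1$, and we append $t$ copies of phase (i). Each copy corresponds to $N=I$, for which $\theta_a(N)=1$.

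Since $m\le6(m-5)$, we have $q\le6(m-5)/H$. The values of $h$ in the blocks therefore add up to at least
\[
m-5-5q\ge(m-5)(1-30/H).
\]
By~\eqref{prod} and~\eqref{theta}, $r(M-J)$ is positive. The schedule saturates, and
\[
T\rho_\infty\ge(m-5)(1-30/H)\ln Q .
\]
The claim follows from~\eqref{Q} and $H\to\infty$.
\end{proof}

\begin{cor}\label{dwell}
Let $\rho^*(n,\tau)$ be the supremum of $\rho_\infty$ over all graphs on $n$ nodes and all saturating schedules whose phases have length at least $\tau$. As $n\to\infty$,
\[
\boxed{\ \rho^*(n,\tau)=(1+o(1))\,\frac{\sqrt{n\ln n}}{\tau}\ }
\]
The same formula holds if only trees are allowed.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{ceiling}(a), the inequality $m/T\le1/\tau$, and~\eqref{landau}. For the lower bound, give each phase in Theorem~\ref{ceiling}(b) length $\tau$ and let $m\to\infty$.
\end{proof}

\begin{note}\label{two}
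In part (b), $m-5$ cannot be replaced by $m$ for all $m\ge2$. For $m=2$, the matrix $M-J=(P_2-J)(P_1-J)$ is a product of two orthogonal projections, so its eigenvalues are nonnegative. Its trace is
\[
\sum_{A,B}\frac{(n|A\cap B|-|A||B|)^2}{n^2|A||B|},
\]
where $A$ and $B$ run over the blocks of the two partitions. This sum is zero or at least $n^{-4}$. A saturating two-phase schedule thus has $T\rho_\infty\le5\ln n$.
\end{note}

\begin{note}
The proofs of~\eqref{approx} and~\eqref{gap} do not use periodicity. If $n$ is prime, the transition matrix $\Phi_k$ across any $m$ consecutive phases with disconnected active graphs satisfies $\lim_{k\to\infty}\|\Phi_k-J\|\ge g(n)^{-m}$.
\end{note}

The saturation level describes the limit of large gain. The next theorem determines when it also bounds the rate at finite gains.

\begin{thm}\label{mono}
\begin{enumerate}
\item[(a)] If $\G$ is a path, then $\rho(k)$ is nondecreasing for every schedule. Every intermittent $m$-phase schedule on a path satisfies
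\[
\rho(k)\le\frac mT\ln(n-1)\qquad\text{for all }k>0.
\]
For even $m$, some schedule attains this bound as $k\to\infty$.
\item[(b)] If $\G$ is not a path, then for every $R>0$ there is an intermittent three-phase schedule on $\G$, with phases of length one, such that $\rho_\infty=\ln(n-1)$ and $\rho(1)>R$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
We use a comparison argument analogous to the censoring inequality for monotone spin systems~\cite{pw}. Number the nodes and edges along the path. For $x\perp\one$ and $1\le i<n$, put
\[
S_i=x_1+\dots+x_i,\qquad z_i=x_i-x_{i+1},
\]
and set $S_0=S_n=0$. Then $z=L_eS$, where the edge Laplacian $L_e$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it. The dynamics become
\[
\dot S=-kW(t)L_eS,\qquad \dot z=-kL_eW(t)z .
\]
Both coefficient matrices have nonnegative off-diagonal entries, so both systems have nonnegative transition matrices.

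Choose $z(0)$ with all entries positive. Then $S(0)$ has positive entries and $z(t)\ge0$. The sequence $S_0(t),\dots,S_n(t)$ is thus concave and nonnegative. The spectral radius of a nonnegative matrix is the growth rate of its powers on any positive vector, so
\begin{equation}\label{growth}
\rho(k)=-\lim_{j\to\infty}\frac{\ln\|S(jT)\|}{jT}.
\end{equation}
Let $S'$ be the solution with the same initial state and a gain $k'>k$. Then
\[
\frac d{dt}(S-S')=-k'WL_e(S-S')+(k'-k)Wz .
\]
The last term is nonnegative, so $0\le S'\le S$. By~\eqref{growth}, $\rho(k')\ge\rho(k)$.

In each phase of an intermittent schedule some edge $i$ is inactive, and $S_i$ is constant during that phase. Concavity gives $S_j\ge S_i/(n-1)$ for $1\le j<n$. Hence $\min_{1\le j<n}S_j$ falls by a factor of at most $n-1$ per phase, and~\eqref{growth} gives the bound.

For equality in the limit, alternate the connected sets $V\setminus1$ and $V\setminus n$. Since $\theta_1(P_{V\setminus n})=(n-1)^{-2}$, equation~\eqref{prod} gives $r(M-J)=(n-1)^{-m}$.
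\end{proof}

\begin{proof}[Proof of (b)]
We first select three nodes.

\begin{lem}\label{three}
If $\G$ is not a path, it has distinct nodes $a,b,c$ such that $V\setminus a$, $V\setminus b$, $V\setminus c$ and $V\setminus\{b,c\}$ are connected.
\end{lem}

\begin{proof}
If $\G$ is a cycle, take $b,c$ adjacent and let $a$ be any other node. Otherwise some node has degree at least three. Extend three of its edges to a spanning tree. This tree has at least three leaves, and any three of them will do.
\end{proof}

Let $L_v$ be the unweighted Laplacian of $\G$ with the edges at $v$ removed. The $(b,a)$ entry of $e^{-\sigma L_c}$ is zero at $\sigma=0$ and tends to $1/(n-1)$ as $\sigma\to\infty$. Fix $\sigma>0$ at which it equals $1/n$.

Use three phases of length one, with Laplacians $\omega L_a$, $\sigma L_c$ and $\omega L_b$, where $\omega>0$. Each active graph is disconnected, and their union is connected. As $\omega\to\infty$, equation~\eqref{kill} gives
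\[
\Phi_1\longrightarrow P_{V\setminus b}\,e^{-\sigma L_c}P_{V\setminus a}=J .
\]
Thus $\rho(1)>R$ for large $\omega$.

For any fixed $\omega$, the high-gain limit is $M=NP_{V\setminus a}$ with $N=P_{V\setminus b}P_{V\setminus c}$. Here $N_{aa}=(n-2)/(n-1)^2$, so $\theta_a(N)=-(n-1)^{-3}$. Since $T=3$, we obtain $\rho_\infty=\ln(n-1)$.
\end{proof}

We have now met two reasons for saturation: a prime number of agents, and the order structure of a path. These are the only obstructions to linear growth.

\begin{thm}\label{class}
Every intermittent schedule on $\G$ saturates if and only if $n$ is prime or $\G$ is a path. In all other cases, some intermittent four-phase unit schedule on $\G$ has $\rho(k)=\Theta(k)$ as $k\to\infty$.
\end{thm}

\begin{proof}
The two cases of saturation follow from Theorems~\ref{ceiling}(a) and~\ref{mono}(a). Suppose that $n=pq$ with integers $p,q\ge2$, and that $\G$ is not a path. Take $a,b,c$ from Lemma~\ref{three}. Starting from $a$, grow a connected set $A\subseteq V\setminus\{b,c\}$ of size $n-p$. Starting from $b$, grow connected sets
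\[
\{b\}=B_1\subset B_2\subset\dots\subset B_{n-1}=V\setminus c,\qquad |B_j|=j .
\]
The integer $f(j)=q|B_j\setminus A|-j$ satisfies
\begin{gather*}
f(1)=q-1>0,\\
f(n-1)=q(p-1)-(n-1)=1-q<0 .
\end{gather*}
It decreases by at most one at each step, so it vanishes at some $j$. For $B=B_j$ we obtain
\[
(P_BP_A)_{ba}=\frac{|A\cap B|}{|A||B|}=\frac{1-1/q}{n-p}=\frac1n .
\]
Activate the edges inside $V\setminus a$, $A$, $B$ and $V\setminus b$, in this order. All four sets are proper subsets of $V$, and the first and last active graphs have a connected union. By~\eqref{kill} we have $M=J$, and Lemma~\ref{limit} applies.
\end{proof}

\section{Examples}\label{ex}

\emph{Equality in the upper bound.} On the cycle with nodes $1,\dots,5$, take the unit schedule that alternates the partitions $\{1,2\},\{3,4,5\}$ and $\{2,3\},\{4,5,1\}$. On $\one^\perp$, the two averaging matrices project onto
\[
u=(3,3,-2,-2,-2)^\top,\qquad v=(-2,3,3,-2,-2)^\top .
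\]
Since $\|u\|^2=\|v\|^2=30$ and $u^\top v=5$, we have $r(M-J)=1/36$. Thus $\rho_\infty=\ln6=\ln g(5)$. By Theorem~\ref{ceiling}(a), no intermittent schedule on five agents with phases of length at least one has a higher limiting rate, however long its period.

\emph{No saturation.} The four-agent graph simulated in~\cite{rcs} contains the star with center $2$. On this star, activate $\{2,3,4\}$, $\{1,2\}$, $\{2,3\}$ and $\{1,2,4\}$ in turn. The first averaging sends any vector of mean zero to a multiple of $(3,-1,-1,-1)$. The other three give
\[
(3,-1,-1,-1)\mapsto(1,1,-1,-1)\mapsto(1,0,0,-1)\mapsto0 .
\]
The rate grows linearly with $k$, although some agent is isolated at every instant.

\emph{Overshoot.} On the triangle with nodes $a,b,c$, activate the edges $bc$, $ab$ and $ac$ for one time unit each, with weights $\omega$, $\frac12\ln3$ and $\omega$. At $k=1$, the $(b,a)$ entry of the middle transition matrix is $1/3$. By~\eqref{kill}, $\|\Phi_1-J\|\le2e^{-2\omega}$. Hence
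\[
\rho(1)\ge\frac{2\omega-\ln2}{3},\qquad\text{whereas}\qquad\rho_\infty=\ln2 .
\]
For $\omega=10$, the rate at unit gain is more than nine times the saturation level.

\section{Concluding Remarks}\label{conc}

For periodic undirected networks with phases of length at least $\tau$, a consensus rate that saturates in the gain does so at a level of at most $(1+o(1))\sqrt{n\ln n}/\tau$. Trees attain this value asymptotically. For prime $n$ the bound covers every schedule that is disconnected in each phase. For composite $n$, every connected graph other than the path also admits such a schedule with a linearly growing rate. The behavior described in~\cite{rcs}, a rate that increases with the gain and then levels off, holds for all intermittent schedules only on paths.

The construction in Theorem~\ref{ceiling}(b) is asymptotic, and its error term decays slowly. Two questions remain open. The first is the exact leading constant for a fixed number $m\ge3$ of phases. The second is the highest saturation level on a prescribed graph, for example a tree of bounded degree.

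\end{document}
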